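# The Bias Span of Typical Average-Reward Markov Decision Processes with Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Without constraints, the optimal bias span of an average-reward Markov Decision Process (MDP) is at most its diameter $D$. This fails under constraints, so regret bounds are stated in terms of the reward and cost spans of the constrained optimal policy. We ask how large these spans are on typical instances.

For ergodic MDPs with maximal hitting time $t_{\max}$, a random threshold can leave the cost span of order $t_{\max}$. For the policy that is optimal at a random Lagrange multiplier, the sharp order is $\sqrt{Dt_{\max}}$, up to powers of the number of states $S$.

Random rewards remove $t_{\max}$. In any weakly communicating MDP, independent noise of density at most $\phi$ at each state makes the unconstrained optimal policy reach one common state in expected time $O(S\phi D)$, and this is tight. With $m$ constraints, the two spans determine this hitting time up to polynomial factors. Moreover, $m+1$ states, but in general not $m$, can be reached in a time independent of $t_{\max}$. We deduce polynomial smoothed bounds on the size of the reward–cost frontier and on the Blackwell horizon.

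## 1 Introduction

Optimistic learning in average-reward MDPs rests on the fact that the optimal bias function has span at most the diameter (Jaksch et al., 2010). Chen, Jain and Luo (2022) identified the loss of this fact as a central obstacle in constrained MDPs, and found two earlier analyses that had relied on it. Their own bounds for weakly communicating MDPs depend on the spans $\mathrm{sp}^\star_r$ and $\mathrm{sp}^\star_c$ of the reward bias $v_r$ and cost bias $v_c$ of an optimal constrained policy. The same two parameters govern the recent efficient $\tilde O(\sqrt T)$ algorithm of Yu, Bae and Lee (2026).

Duality shows that the diameter controls one combination $v_r-\lambda v_c$. A large span therefore requires two large functions to cancel almost exactly. Is this a coincidence that a random threshold, multiplier or reward would destroy? If not, what do the two spans measure on a typical instance? We answer these questions as follows.

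- In Section 3 we consider ergodic MDPs. Random thresholds do not help, even together with random rewards. For a random multiplier, the mean square of the cost span is $O(SDt_{\max})$. We match this, up to powers of $S$, with only $O(\log t_{\max})$ states. In particular, the span can be exponential in $S$ at almost every multiplier in $[0,1]$ while the diameter is at most 2.

- In Section 4 we consider weakly communicating MDPs with perturbed rewards and arbitrary transitions and costs. We show that an optimal policy with small spans must mix quickly, so that the bounded-span assumption is typically a mixing assumption. At a fixed multiplier, the optimal policy mixes quickly with no assumption on its spans. Uniformly over thresholds, each constraint can create at most one additional slowly exited region.

These results describe the parameters in existing regret bounds. We do not propose a new learning algorithm.

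**Related Work.** Bounds on the bias span by the mixing time are standard (Wei et al., 2020). We know of no quantitative converse, and none holds in the worst case. Akian, Gaubert and Hochart (2018) proved the qualitative fact that the optimal bias is unique for generic state-wise perturbations of the rewards. Yu, Bae and Lee (2026) name the variation of value functions with the multiplier as an obstacle for primal-dual methods. Theorem 1 quantifies this variation for the optimal bias.

The closest quantitative work is by Loff and Skomra (2024), who show that *deterministic* mean-payoff games with perturbed payoffs are polynomially well conditioned. Our Lemma 4 follows their method of varying one payoff at a time. A deterministic unichain policy reaches its cycle within $S$ steps, so the slow mixing that we must control does not arise there. For stochastic transitions, Christ and Yannakakis (2023) prove superpolynomial smoothed lower bounds for policy iteration. The worst-case bound on the Blackwell horizon of Grand-Clément and Petrik (2023) is exponential in the description length.

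Our noise model is that of Beier and Vöcking (2006), and Lemma 1 is a fractional form of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987). We also use the sawtooth recursion (as in Yarotsky, 2017), the spanning-forest formula for Kemeny's constant (see Pitman and Tang, 2018), and the maximal-volume principle (Goreinov and Tyrtyshnikov, 2001). Parametric linear programs with exponentially many breakpoints go back to Murty (1980).

## 2 Preliminaries

Consider a weakly communicating MDP with $S\ge2$ states, $A$ actions and transition function $P$. The reward $r$ and the costs $c_1,\dots,c_m$ take values in $[0,1]$. For any function $f$, let $\mathrm{sp}(f)=\max f-\min f$. A stationary policy $\pi$ has transition matrix $P^\pi$, and gain $J^{\pi,d}$ and bias $v^{\pi,d}$ for a utility function $d$.

Let $\mathcal Q$ be the polytope of stationary state-action distributions. The optimal gain for $d$ is $g(d)=\max_{\mu\in\mathcal Q}\langle\mu,d\rangle$. The constrained value is
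$$J^\star=\max\{\langle\mu,r\rangle:\ \mu\in\mathcal Q,\ \langle\mu,c_i\rangle\le\tau_i\text{ for all }i\}.$$
The thresholds have *Slater gap* $\zeta\in(0,1]$ if some $\mu^0\in\mathcal Q$ satisfies $\langle\mu^0,c_i\rangle\le\tau_i-\zeta$ for all $i$. Linear programming duality then gives $\lambda\ge0$ with
$$J^\star=g(r-\lambda\cdot c)+\lambda\cdot\tau,\qquad\|\lambda\|_1\le1/\zeta.\tag{1}$$
The norm bound follows by evaluating at $\mu^0$. It implies $\mathrm{sp}(r-\lambda\cdot c)\le2/\zeta$.

Following Chen et al. (2022), a stationary policy $\pi^\star$ is *optimal* if its gains do not depend on the initial state, its reward gain is $J^\star$, and it satisfies the constraints. Such a policy exists in ergodic MDPs but need not exist in general. We write
$$\mathrm{sp}^\star_r=\mathrm{sp}(v^{\pi^\star,r}),\qquad\mathrm{sp}^\star_c=\max_i\mathrm{sp}(v^{\pi^\star,c_i}).$$

**Diameter.** Let $V_d^\gamma$ be the optimal $\gamma$-discounted value function. To cover transient states, we use the *effective diameter*
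$$D=\sup\{\mathrm{sp}(V_d^\gamma):\ 0<\gamma<1,\ 0\le d\le1\}\ \ge1.$$
It is at most the usual diameter. Indeed, if some policy leads from $s$ to $s'$ in time $T$, then
$$V_d^\gamma(s)\ge\mathbb E[\gamma^T]V_d^\gamma(s')\ge V_d^\gamma(s')-\mathbb ET.$$

A deterministic policy is *Blackwell optimal* if it is $\gamma$-optimal for all $\gamma$ close to 1. Such policies exist. Their bias $h_d=\lim_{\gamma\to1}\big(V_d^\gamma-g(d)/(1-\gamma)\big)$ satisfies
$$g(d)+h_d(s)=\max_a\{d(s,a)+P_{s,a}h_d\}$$
(Puterman, 1994). Thus $\mathrm{sp}(h_d)\le D\,\mathrm{sp}(d)$. Also $D<\infty$, because $\mathrm{sp}(V_d^\gamma)\le2\,\mathrm{sp}(h_d)$ (Wei et al., 2020, Lemma 2) and there are finitely many deterministic policies.

A stationary policy is *greedy* for $d$ if it uses only maximizers in this equation. In an ergodic MDP, a policy is greedy exactly when its gain is $g(d)$, and its bias is then $h_d$ up to a constant. Hence every optimal policy of an ergodic MDP is greedy for $r-\lambda\cdot c$, with $\lambda$ as in (1).

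**Hitting times.** Time starts at 0. Let $T$ be a stopping time with finite mean, possibly using independent randomness. Telescoping the Bellman equations gives
$$\mathbb E_s^\pi\sum_{t<T}\big(d(s_t,a_t)-J^{\pi,d}\big)=v^{\pi,d}(s)-\mathbb E_s^\pi v^{\pi,d}(s_T)\tag{2}$$
whenever $J^{\pi,d}$ is constant. For every $\pi$ it gives
$$\mathbb E_s^\pi\sum_{t<T}\big(d(s_t,a_t)-g(d)\big)\le h_d(s)-\mathbb E_s^\pi h_d(s_T),\tag{3}$$
with equality if $\pi$ is greedy.

Let $T_U$ be the first time in a set $U$ of states, and define
$$H_k(\pi)=\min_{|U|\le k}\ \max_s\ \mathbb E_s^\pi T_U.$$
Stopping (2) at the best single state gives
$$\mathrm{sp}(v^{\pi,d})\le H_1(\pi)\qquad\text{for all }0\le d\le1.\tag{4}$$
By (2) and (4), the state distribution averaged over $t$ steps is within $H_1(\pi)/t$ of stationarity in total variation. This is the sense in which we speak of mixing.

**Smoothed rewards.** Partition the state-action pairs into blocks $E_1,\dots,E_n$ in one of two ways: one block per state (*state-wise noise*, $n=S$), or one block per pair (*entry-wise noise*, $n=SA$). A *$\phi$-smooth reward* is
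$$r=r_0+\sum_{j=1}^n\xi_j\mathbf 1_{E_j},$$
where the $\xi_j\in[0,\sigma_j]$ are independent with densities at most $\phi$. We require $0\le r\le1$ throughout this box, so $\phi\ge1$. Transitions and costs are not perturbed.

**Notations.** The state of block $E_j$ is $u_j$. The vector $\xi^j$ is $\xi$ with its $j$th coordinate set to 0. We fix a reference state $o$, and drop the cost index when $m=1$.

## 3 Results for Ergodic MDPs

In an ergodic MDP, $t_{\max}=\max_{\pi,s,u}\mathbb E_s^\pi T_u$ is finite. In the notation of Chen et al. (2022) it is $\tilde O(t_{\rm mix}t_{\rm hit})$. By (4), every bias span is at most $t_{\max}$. We ask how much of this bound remains for typical thresholds and typical multipliers.

### 3.1 Typical Thresholds

For thresholds, all of it can remain.

**Proposition 1.** *For every $m\ge1$ there are ergodic MDPs with $S=m+1$ states, diameter at most 2 and arbitrarily large $t_{\max}$, together with a reward $r_0$ and $m$ costs, such that the following holds. For every reward $r_0\le r\le r_0+\frac1{12}$ and all thresholds $\tau_i\in[1-\frac1{2S},1-\frac1{4S}]$, the Slater gap is at least $\frac1{2S}$ and every optimal policy satisfies*
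$$\mathrm{sp}^\star_c\ge\frac{t_{\max}}{68S^2},\qquad H_m(\pi^\star)\ge\frac{t_{\max}}{17S^2}.$$

The constraints force the policy to divide its time among $m+1$ states, and moving between them is costly. The proof is in Appendix B.1.

### 3.2 Typical Multipliers

Let $m=1$, and let $\pi_\lambda$ be any policy that maximizes the gain of $r-\lambda c$. It is an optimal constrained policy for the threshold $J^{\pi_\lambda,c}$.

**Theorem 1.**

*(a) If $\lambda$ is uniform on $[0,\Lambda]$ with $\Lambda\ge1$, then $\mathbb E\big[\mathrm{sp}(v^{\pi_\lambda,c})^2\big]\le24\,SDt_{\max}$.*

*(b) For every integer $\ell\ge1$ and every $\Delta\ge1$, there is an ergodic MDP with $S=4(\ell+1)$ states, $O(S)$ actions, diameter at most $2\Delta$ and $t_{\max}\le S^2\Delta4^\ell/2$, such that*
$$\mathrm{sp}(v^{\pi_\lambda,c})\ge\frac{\Delta2^\ell}{16}\ge\frac{\sqrt{Dt_{\max}}}{16S}$$
*for all but finitely many $\lambda\in[0,1]$. In this MDP, thresholds in $[\frac14,1]$ have Slater gap $\frac14$, and $\tau\mapsto J^\star$ has at least $2^{\ell-1}$ linear pieces on this interval.*

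**Analysis.** The cost bias is minus the derivative of the optimal bias in $\lambda$. The diameter bounds the optimal bias itself, and $t_{\max}$ bounds its second derivative. Part (a) interpolates between the two. Part (b), proved in Appendix B.2, makes the optimal bias a sawtooth.

*Proof of Theorem 1(a).* Write $g(\lambda)$ and $h_\lambda$ for the optimal gain and bias of $r-\lambda c$. Put $f_s(\lambda)=h_\lambda(s)-h_\lambda(o)$, so that $|f_s|\le2D\Lambda$. By (3),
$$f_s(\lambda)+t_{\max}g(\lambda)=\max_\pi\Big\{\mathbb E_s^\pi\sum_{t<T_o}(r-\lambda c)(s_t,a_t)+\big(t_{\max}-\mathbb E_s^\pi T_o\big)g(\lambda)\Big\},$$
where $\pi$ ranges over deterministic policies. Since $g$ is convex and piecewise linear, so is $f_s+t_{\max}g$.

Outside a finite set of multipliers, the set of gain-maximizing policies is locally constant. There,
$$f_s'(\lambda)=v^{\pi_\lambda,c}(o)-v^{\pi_\lambda,c}(s),\qquad|f_s'|\le t_{\max},\qquad g'\in[-1,0].$$
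So the nonnegative measures $(f_s+t_{\max}g)''$ and $t_{\max}g''$ have masses at most $3t_{\max}$ and $t_{\max}$ on $(0,\Lambda)$. Integration by parts gives
$$\int_0^\Lambda(f_s')^2\,d\lambda=\big[f_sf_s'\big]_0^\Lambda-\int f_s\,df_s'\le2D\Lambda(2t_{\max}+4t_{\max}).$$
The claim follows from $\mathrm{sp}(v^{\pi_\lambda,c})^2\le2\sum_sf_s'(\lambda)^2$. ∎

## 4 Results for Weakly Communicating MDPs

We now allow any weakly communicating MDP and assume that the reward is $\phi$-smooth. No upper bound in this section involves $t_{\max}$ or the smallest transition probability.

### 4.1 Fixed Thresholds

In the worst case, (4) has no converse: if rewards and costs are constant, even a policy that never mixes has zero spans. Noise restores the converse.

**Theorem 2.** *Fix any number of costs, and thresholds with Slater gap $\zeta$. With probability at least $1-\delta$, every optimal policy satisfies*
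$$\max\{\mathrm{sp}^\star_r,\mathrm{sp}^\star_c\}\le H_1(\pi^\star)\le\frac{n\phi}{\delta}\Big(\mathrm{sp}^\star_r+\frac{2D+\mathrm{sp}^\star_c}{\zeta}\Big).$$

In an ergodic MDP, $\pi^\star$ is greedy, so $\mathrm{sp}^\star_r\le(2D+\mathrm{sp}^\star_c)/\zeta$. The theorem then reads
$$\mathrm{sp}^\star_c\le H_1(\pi^\star)\le\frac{2n\phi}{\delta\zeta}\,(2D+\mathrm{sp}^\star_c).$$

**Analysis.** We first find a state on which the optimal value depends noticeably. A policy that avoids this state for long must fall behind in reward or in cost, which small spans forbid. Write $F(\xi)$ for $J^\star$ as a function of the noise.

**Lemma 1.** *For every $\beta>0$, $\ \Pr\big[F(\xi)-F(\xi^j)\le\beta\text{ for all }j\big]\le n\phi\beta$.*

*Proof of Theorem 2.* The first inequality is (4). By Lemma 1, with probability at least $1-\delta$ some $j$ has $F(\xi)-F(\xi^j)>\delta/(n\phi)$. Let $r'$ be the reward at $\xi^j$, and let $\lambda'$ be its multiplier from (1).

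Run $\pi^\star$ from any state until $T=\min\{T_{u_j},N\}$, where $N$ is an integer. The rewards $r$ and $r'$ agree before time $T$. So (1) and (3), applied to $r'-\lambda'\cdot c$, give
$$\mathbb E\sum_{t<T}\Big(r(s_t,a_t)-\lambda'\cdot\big(c(s_t,a_t)-\tau\big)-F(\xi^j)\Big)\le\frac{2D}{\zeta}.$$
By (2),
$$\mathbb E\sum_{t<T}\big(r(s_t,a_t)-F(\xi)\big)\ge-\mathrm{sp}^\star_r,\qquad\mathbb E\sum_{t<T}\big(c_i(s_t,a_t)-\tau_i\big)\le\mathrm{sp}^\star_c.$$
Combining the three inequalities,
$$\big(F(\xi)-F(\xi^j)\big)\,\mathbb ET\le\mathrm{sp}^\star_r+(2D+\mathrm{sp}^\star_c)/\zeta.$$
Let $N\to\infty$. ∎

### 4.2 Fixed Multipliers

If the multiplier does not depend on the noise, the diameter controls every bias function of the optimal policy, even in expectation.

**Theorem 3.**

*(a) Fix $\lambda\ge0$, and let $\pi$ be Blackwell optimal for $r-\lambda\cdot c$. Then*
$$\mathbb E\sup_{0\le d\le1}\mathrm{sp}(v^{\pi,d})\le\mathbb EH_1(\pi)\le4n\phi D(1+\|\lambda\|_1).$$

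*(b) For every even $S$, $\Delta\ge2$ and $\phi\ge4$, there is an ergodic MDP of diameter at most $2\Delta$, with state-wise noise and a fixed cost $c$, in which the optimal policy for $\lambda=0$ has $\mathrm{sp}(v^{\pi,c})\ge S\phi\Delta/8$ with probability at least $0.3$.*

With state-wise noise, the bound does not depend on the number of actions. It therefore applies to the extended MDP built from polyhedral confidence sets, whose diameter is at most the true one when the sets contain $P$. So, at a given multiplier, fresh reward noise also controls the cost span under the *optimistic* transition function.

**Analysis.** The proof identifies a mixing quantity as the divergence of a bounded vector field. Fix $\gamma<1$, and define
$$G^\pi=(I-\gamma P^\pi)^{-1},\qquad\kappa_\gamma(\pi)=\operatorname{tr}G^\pi-\frac1{1-\gamma}.$$
Regard $V=V^\gamma_{r-\lambda\cdot c}$ as a function of $\xi$, and put $f_j=V(u_j)-V(o)$.

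**Lemma 2.** *Wherever $\partial_jV$ exists, every $\gamma$-optimal policy $\pi$ satisfies*
$$\partial_jf_j=\pi(E_j\mid u_j)\big(G^\pi(u_j,u_j)-G^\pi(o,u_j)\big)\ge0.$$
*The right-hand sides sum over $j$ to $\kappa_\gamma(\pi)$. For any fixed values of the other coordinates, $\mathbb E_{\xi_j}[\partial_jf_j]\le2\phi D(1+\|\lambda\|_1)$.*

**Lemma 3.** *For every stationary $\pi$ and every $e\in[0,1]^S$, we have $\mathrm{sp}(G^\pi e)\le\min\{\kappa_\gamma(\pi),H_1(\pi)\}$. Moreover, $H_1(\pi)\le2\lim_{\gamma\to1}\kappa_\gamma(\pi)$, where the limit may be infinite.*

*Proof of Theorem 3(a).* Take a sequence of discount factors tending to 1. Almost surely, $V$ is differentiable at $\xi$ for all of them. Since $\pi$ is eventually $\gamma$-optimal, Lemmas 2 and 3 give
$$H_1(\pi)\le2\liminf_{\gamma\to1}\sum_j\partial_jf_j.$$
Apply Fatou's lemma and the last claim of Lemma 2. ∎

Part (b) is proved in Appendix C.4. The same lemmas have two consequences for planning.

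**Theorem 4.** *Suppose that the noise is entry-wise.*

*(a) Let $m=1$ and $c^0=\min_{\mu\in\mathcal Q}\langle\mu,c\rangle$. The expected number of linear pieces of $\tau\mapsto J^\star$ on $[c^0+\zeta,1]$ is at most $15\,n^2\phi^2D/\zeta^2$.*

*(b) With probability at least $1-\delta$, a single policy is the unique $\gamma$-optimal policy for $r$ at every $\gamma$ with $\frac1{1-\gamma}>18(n\phi D/\delta)^2$.*

Without noise, the count in (a) can be exponential by Theorem 1(b). Part (b) says that a discounted approximation with polynomial horizon returns an exactly optimal policy.

For the proof, define the *gap* of a pair $j=(s,a)$ as $V(s)-(r-\lambda c)(s,a)-\gamma P_{s,a}V$. Let $\theta_j(\lambda)\ge0$ be this gap when the noise is $\xi^j$. It is independent of $\xi_j$.

**Lemma 4.** *The gap of $j=(s,a)$ at $\xi$ is $(\theta_j-\xi_j)^+$. If an action other than $a$ is $\gamma$-optimal at $s$, the gap equals $\theta_j-\xi_j$.*

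*Proof of Theorem 4.* (a) Fix $\gamma$ and let $\Lambda=2/\zeta$. By Lemma 4, the set of optimal pairs is constant on any interval of multipliers containing no solution of any equation $\theta_j(\lambda)=\xi_j$. On such an interval, $V$ is affine in $\lambda$. The function $\theta_j$ is continuous and piecewise linear. Given the other coordinates, the expected number of solutions in $[0,\Lambda]$ is therefore at most $\phi\int_0^\Lambda|\theta_j'|\,d\lambda$.

To bound $\theta_j'$, work at noise $\xi^j$, at a point where $V$ is differentiable in $\lambda$ and the remaining coordinates. If $\theta_j=0$, then $\theta_j'=0$. Otherwise an optimal policy $\pi$ does not use $j$. Writing $c^\pi$ for its cost vector, we have $\partial_\lambda V=-G^\pi c^\pi$, and hence
$$\theta_j'=c(s,a)-c^\pi(s)+\gamma(P_{s,a}-P^\pi_s)G^\pi c^\pi.$$
In both cases, Lemmas 2 and 3 give $|\theta_j'|\le1+\sum_{i\ne j}\partial_if_i$. The right side has expectation at most $7n\phi D/\zeta$. Summing over $j$, the function $\lambda\mapsto V(o)$ has at most $1+14n^2\phi^2D/\zeta^2$ pieces on $[0,\Lambda]$ in expectation.

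As $\gamma\to1$, the convex functions $(1-\gamma)V(o)$ converge to $g(r-\lambda c)$. Their pieces have bounded slopes and intercepts. Passing to a subsequence shows that the number of pieces of the limit is at most the lower limit of the numbers of pieces. By Fatou's lemma, the same expected bound holds for $g(r-\lambda c)$.

By concavity, $J^\star$ has slopes in $[0,1/\zeta]$ on $[c^0+\zeta,1]$. A piece with slope $\lambda>0$ gives maximizers of $\langle\mu,r-\lambda c\rangle$ with different costs, and hence a kink of $g(r-\lambda c)$ at $\lambda$. At most one piece has slope zero. This proves (a).

(b) Take $\lambda=0$ and $x=\delta/(2n\phi)$. Fix $\gamma$ and $j=(s,a)$. By Lemma 4, the probability that another action is optimal at $s$ while $j$ has gap at most $x$ is at most $\phi x$.

Let $\pi$ be Blackwell optimal, and write $h=h_r$. Letting $\gamma\to1$ and using Fatou's lemma and a union bound, with probability at least $1-\delta/2$,
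$$g(r)+h(s)-r(s,a)-P_{s,a}h\ge x\qquad\text{whenever }a\ne\pi(s).$$
By Theorem 3 and Markov's inequality, $H_1(\pi)\le8n\phi D/\delta$ with probability at least $1-\delta/2$.

For any $\gamma$, the discounted value of $\pi$ is
$$\frac{g(r)}{1-\gamma}+h-(1-\gamma)G^\pi P^\pi h.$$
By Lemma 3, the discounted advantage of any $a\ne\pi(s)$ is thus at most $-x+(1-\gamma)D(1+H_1(\pi))$. This is negative for the stated $\gamma$. ∎

### 4.3 All Thresholds at Once

The multiplier of a constrained problem depends on the noise, and Proposition 1 shows that it can land where Theorem 3 fails. Our last result limits how badly it can fail.

**Theorem 5.** *Let $k>m$ and $K=216\,n^3\phi D/\zeta$. With probability at least $1-\delta$,*
$$H_k(\pi)\le\big(K^k/\delta\big)^{1/(k-m)}$$
*simultaneously for all $\lambda\ge0$ with $\|\lambda\|_1\le1/\zeta$ and all policies $\pi$ that are greedy for $r-\lambda\cdot c$.*

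In an ergodic MDP, this covers the optimal policies of all thresholds with Slater gap $\zeta$. With one constraint, each of them reaches some pair of states within expected time $K^2/\delta$. With $m\ge1$ constraints, we get $H_{m+1}\le K^{m+1}/\delta$, or alternatively $H_{2m}\le K^2/\delta$. Proposition 1 shows that no such bound holds for $H_m$.

By (2), all bias functions of such a policy, for utilities in $[0,1]$, lie within $H_{m+1}$ of one space of dimension at most $m+1$. This space is spanned by the hitting probabilities of the chosen states and contains the constants. So the diameter bound survives outside $m$ directions.

**Analysis.** If no $k$ states are reached quickly, we find $k+1$ long runs, each staying near its own state. All of them must earn nearly the optimal gain. This imposes $k$ approximate equations on the noise, and the multiplier can solve only $m$ of them.

**Lemma 5.** *If $H_k(\pi)>L>0$, there is a set $U$ of $k+1$ states with the following property. For each $u\in U$, the run of $\pi$ from $u$ has a stopping time of finite mean before which it avoids $U\setminus\{u\}$. Its expected number $N_u$ of visits to $u$ is at least $L/S$, and its expected length is at most $SN_u$.*

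**Lemma 6.** *Suppose that any two points $x,y$ of a set $X\subseteq\mathbb R^{k+1}$ satisfy $x-y\le\beta\mathbf 1$ or $y-x\le\beta\mathbf 1$. A random vector with independent coordinates of density at most $\phi$ lies in $X$ with probability at most $2(k+1)(e\phi\beta)^k$.*

*Proof of Theorem 5.* Let $L\ge1$ and $B=2D/\zeta$. Cover the multipliers by grid cubes of side $B/(mL)$, each of $\ell_1$-diameter $B/L$. At most $\binom{\lfloor mL\rfloor+m}{m}\le(6L)^m$ cubes are needed.

Suppose that $\pi$ is greedy for $d=r-\lambda\cdot c$ and that $H_k(\pi)>L$. At each state of the set $U$ from Lemma 5, choose the block that $\pi$ uses most often. It is used with probability at least $S/n$. We obtain a set $I$ of $k+1$ blocks and, for each $j\in I$, a run that

- uses no other block of $I$,
- uses $E_j$ an expected number $N_j\ge L/n$ of times, and
- has expected length at most $nN_j$.

Call $\xi$ *bad for $(I,C)$* if such a greedy policy and runs exist with $\lambda$ in the cube $C$.

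Let $\xi$ and $\tilde\xi$ be bad for $(I,C)$ and agree outside $I$. Let $d$ and $\tilde d$ be the corresponding utilities, labelled so that $g(\tilde d)\le g(d)$. Apply (3) to the $j$th run belonging to $\xi$, once for each utility:
$$\mathbb E\sum_{t<T}\big(d(s_t,a_t)-g(d)\big)\ge-B,\qquad\mathbb E\sum_{t<T}\big(\tilde d(s_t,a_t)-g(\tilde d)\big)\le B.$$
Subtracting gives
$$N_j(\tilde\xi_j-\xi_j)-\frac BL\,nN_j\le2B.$$
Hence $\tilde\xi_j-\xi_j\le3nB/L$ for every $j\in I$.

So Lemma 6 applies with $\beta=3nB/L$, conditionally on the coordinates outside $I$. A union bound over $I$ and $C$ bounds the failure probability by
$$(6L)^m\binom n{k+1}\,2(k+1)\Big(\frac{3en\phi B}{L}\Big)^k\le(6L)^m\,2n\Big(\frac{18n^2\phi D}{\zeta L}\Big)^k\le\frac{K^k}{L^{k-m}}.$$
Take $L=(K^k/\delta)^{1/(k-m)}$. ∎

It remains open whether, for one fixed vector of thresholds, $H_{m+1}(\pi^\star)$ has a polynomial bound whose degree does not grow with $m$.

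## A Preliminaries for the Appendix

**Restarts.** Each example has the form $P=\gamma\bar P+\varepsilon\,\mathrm{Unif}$, where $\gamma=1-\varepsilon$ and $\mathrm{Unif}$ is the uniform distribution on states. Such an MDP is ergodic, with $t_{\max}\le S/\varepsilon$. We duplicate actions where needed so that all states have equally many.

Let $\bar V$ be the $\gamma$-discounted value of $\pi$ under $\bar P$. Then
$$\bar V+\varepsilon\,\mathrm{mean}(\bar V)=d^\pi+P^\pi\bar V.$$
So the gain under $P$ is $\varepsilon\,\mathrm{mean}(\bar V)$, and the bias is $\bar V$ up to a constant. In particular, a policy maximizes the gain under $P$ exactly when it is $\gamma$-optimal under $\bar P$.

**Determinants.** Fix $\pi$ and $\gamma\in(0,1]$. Delete from $I-\gamma P^\pi$ the rows and columns indexed by $U$, and let $w(U)\ge0$ be the determinant of the result. The empty determinant is 1. If $\gamma<1$, then $w(U)>0$.

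When $w(U)>0$, let $G_U$ be the inverse of this submatrix. Then $G_U(s,v)$ is the expected number of visits to $v$ from $s$ before the chain enters $U$ or is killed, where killing has probability $1-\gamma$ per step. The strong Markov property and Cramer's rule give
$$G_U(s,v)\le G_U(v,v)=\frac{w(U\cup\{v\})}{w(U)}.\tag{5}$$

## B Omitted Details for Section 3

### B.1 Proof of Proposition 1

The states are $0,\dots,m$, and $\varepsilon\le1/16$. Under $\bar P$, one may *stay*, or *go* deterministically to any chosen state. The diameter is at most $1/\gamma\le2$. Let
$$r_0(s,a)=\tfrac13\mathbf 1\{s=0\}+\tfrac13\mathbf 1\{a=\text{stay}\},\qquad c_i(s,a)=\mathbf 1\{s\ne i\}.$$
The constraints read $\mu(i)\ge p_i$, where $p_i=1-\tau_i\in[\frac1{4S},\frac1{2S}]$. Always staying gives the uniform distribution, which proves the claim about the Slater gap.

Put $p_0=1-\sum_{i\ge1}p_i\ge\frac12$ and $\rho=\sum_sp_s\,r(s,\text{stay})$. At any state, going earns between $\frac14$ and $\frac5{12}$ less than staying. Staying at $i\ge1$ earns at least $\frac14$ less than staying at 0. So a feasible $\mu$ with total mass $q$ on go actions satisfies
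$$\langle\mu,r\rangle\le\rho-\frac14\Big(q+\sum_{i\ge1}(\mu(i)-p_i)\Big).$$

The state distribution $p$ is attained by putting mass $\varepsilon(1/S-p_i)/\gamma\le p_i$ on going from $i$ to 0, for each $i\ge1$. These masses total at most $2\varepsilon$, so $J^\star\ge\rho-\varepsilon$. An optimal $\mu$ therefore has
$$q+\sum_{i\ge1}(\mu(i)-p_i)\le4\varepsilon.$$

It follows that $\mu(0)\ge\frac14$, and that $\mu(s)\ge\frac1{4S}$ for every $s$. Each state is thus left with probability at most $\varepsilon+q/\mu(s)\le17S\varepsilon$. Any set of $m$ states omits one state, so $H_m(\pi^\star)\ge1/(17S\varepsilon)$.

Finally, the Bellman equation for $c_1$ at state 1 gives
$$\tfrac14\le1-\mu(1)=J^{\pi^\star,c_1}\le17S\varepsilon\,\mathrm{sp}(v^{\pi^\star,c_1}).$$
Both claims follow from $t_{\max}\le S/\varepsilon$. Since $t_{\max}\ge H_m(\pi^\star)$, it tends to infinity as $\varepsilon\to0$. ∎

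### B.2 Proof of Theorem 1(b)

**Construction.** Let $\alpha=1/16$ and $b_j=\frac\alpha2\,4^{-j}$. Choose $\gamma$ so that
$$M:=\frac{\gamma^\ell}{1-\gamma^{\ell+1}}=\Delta4^\ell.$$
Since $\frac{1-\ell\varepsilon}{(\ell+1)\varepsilon}\le M\le\frac1\varepsilon$, we have $4\le1/\varepsilon\le2(\ell+1)M$. This gives the bound on $t_{\max}$.

Take two copies of the states $X_j,Y_j$, $0\le j\le\ell$. The *top* of the first copy is its $X_\ell$, and the top of the second copy is its $Y_\ell$. The *regular* actions under $\bar P$ stay within a copy:

- At $X_j$ with $j\ge1$, choose between moving to $X_{j-1}$ and moving to $Y_{j-1}$.
- At $Y_j$ with $j\ge1$, move to each of these two states with probability $\frac12$.
- At $X_0$ and $Y_0$, move to the top.

Regular actions have reward $\frac34$ and cost $\frac14$, with two modifications. At $X_0$ we add $\alpha/2$ to the reward and $\alpha$ to the cost. At $Y_j$ with $j\ge1$ we add $\gamma^jb_j$ to the reward.

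For every target state there is also a *jump* action, with reward and cost 0. It reaches the target with probability $1/\Delta$ and otherwise stays in place. Hence the diameter is at most $\Delta/\gamma\le2\Delta$, and average cost 0 is attainable.

**Values without jumps.** Fix $\lambda\in[0,1]$, and subtract the constant $\frac34-\frac\lambda4$ from $r-\lambda c$. The optimal discounted returns from $X_j$ and $Y_j$, up to and including level 0, are $\gamma^jx_j$ and $\gamma^jy_j$. Here $x_0=\alpha(\frac12-\lambda)$, $y_0=0$, and
$$x_j=\max\{x_{j-1},y_{j-1}\},\qquad y_j=\frac{x_{j-1}+y_{j-1}}2+b_j.$$
Thus $|x_j|,|y_j|\le\sum_ib_i\le\alpha$. The differences $z_j=x_j-y_j$ satisfy
$$z_j=\tfrac12|z_{j-1}|-b_j.$$
By induction, $z_j$ has $2^j$ linear pieces on $[0,1]$, each with slope $\pm\alpha2^{-j}$ and image $[-b_j,b_j]$.

The values of the two tops are $Mx_\ell$ and $My_\ell$, which differ by at most $\alpha\Delta/2$. The value of $X_j$ is $\gamma^jx_j+\gamma^{j+1}\bar V(\text{top})$, and similarly for $Y_j$. So every state has value within $2\alpha$ of its top. Therefore $\mathrm{sp}(\bar V)\le5\alpha\Delta$. Also $\varepsilon|\bar V|\le\alpha$, since the shifted utilities of regular actions are at most $\alpha$ in absolute value.

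**Jumps are never optimal.** The advantage of a jump is at most
$$-\tfrac12+\varepsilon|\bar V(s)|+\mathrm{sp}(\bar V)/\Delta\le-\tfrac12+6\alpha<0.$$
So $\bar V$ is the optimal value function of the full model.

**Conclusion.** Wherever $\bar V$ is differentiable in $\lambda$, we have $v^{\pi_\lambda,c}=-\partial_\lambda\bar V$ up to a constant. Comparing the two tops gives
$$\mathrm{sp}(v^{\pi_\lambda,c})\ge M|z_\ell'|=\Delta2^\ell/16.$$

The function $x_\ell$ has a kink at each of the $2^{\ell-1}$ zeros of $z_{\ell-1}$. Every coordinate of $\bar V$ is convex in $\lambda$, so the optimal gain has these kinks too. At a kink $\lambda$, two optimal occupancy measures have different costs, both at least $\frac14$. Between these two costs, $J^\star$ is linear with slope $\lambda$. ∎

## C Omitted Details for Section 4

### C.1 Proof of Lemma 1

The function $F$ is the maximum of the affine functions $\langle\mu,r_0\rangle+\sum_j\xi_j\mu(E_j)$ over the vertices $\mu$ of the feasible polytope. Almost surely, its partial derivatives exist, are nonnegative, and sum to 1. Put $\psi_j=F(\xi)-F(\xi^j)$. Then
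$$\Pr[\psi_j\le\beta\text{ for all }j]\le\sum_j\mathbb E\big[\partial_jF\cdot\mathbf 1\{\psi_j\le\beta\}\big].$$
Given the other coordinates, $\psi_j$ is a nondecreasing, continuous, piecewise linear function of $\xi_j$. It vanishes at 0 and has derivative $\partial_jF$. So each term is at most $\phi\int\psi_j'\,\mathbf 1\{\psi_j\le\beta\}\le\phi\beta$. ∎

### C.2 Proof of Lemma 2

The discounted value of $\pi$ is affine in $\xi$. It is at most $V$ everywhere and equals $V$ at the given point. Their derivatives therefore agree:
$$\partial_jV(s)=G^\pi(s,u_j)\,\pi(E_j\mid u_j).$$
This gives the formula, and (5) with $U=\emptyset$ gives its sign. Summing over the blocks gives $\sum_u\big(G^\pi(u,u)-G^\pi(o,u)\big)$. This equals $\kappa_\gamma(\pi)$, because each row of $G^\pi$ sums to $1/(1-\gamma)$.

As a function of $\xi_j$ alone, $f_j$ is continuous, piecewise linear and nondecreasing. It is bounded in absolute value by $D(1+\|\lambda\|_1)$. Hence
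$$\mathbb E_{\xi_j}[\partial_jf_j]\le\phi\int_0^{\sigma_j}\partial_jf_j\,d\xi_j\le2\phi D(1+\|\lambda\|_1).\qquad∎$$

### C.3 Proof of Lemma 3

Let $W=G^\pi e$. By (5),
$$W(s)-W(s')\le\sum_v\big(G^\pi(v,v)-G^\pi(s',v)\big)=\kappa_\gamma(\pi).$$
If $u$ attains a finite $H_1(\pi)$, then
$$W(s)-W(u)=\mathbb E_s^\pi\sum_{t<T_u}\gamma^t\big(e(s_t)-p\big),\qquad p=(1-\gamma)W(u)\in[0,1].$$
This lies in $[-pH_1(\pi),(1-p)H_1(\pi)]$, so $\mathrm{sp}(W)\le H_1(\pi)$.

For the limit, use the determinants $w$ at discount factor 1, and put $w_k=\sum_{|U|=k}w(U)$. Then
$$\chi(q):=\det(qI+I-P^\pi)=\sum_{k\ge1}w_kq^k.$$
With $\gamma=1/(1+q)$,
$$\kappa_\gamma(\pi)=(1+q)\Big(\frac{\chi'(q)}{\chi(q)}-\frac1q\Big).$$
As $q\to0$, this tends to $w_2/w_1$ if $w_1>0$, and to infinity otherwise.

For each $u$ with $w(\{u\})>0$, (5) gives
$$H_1(\pi)\le\max_s\sum_{v\ne u}G_{\{u\}}(s,v)\le\sum_{v\ne u}\frac{w(\{u,v\})}{w(\{u\})}.$$
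Multiplying by $w(\{u\})$ and summing over these $u$ yields $w_1H_1(\pi)\le2w_2$. ∎

### C.4 Proof of Theorem 3(b)

Under $\bar P$, one may stay, or jump towards any target with success probability $1/\Delta$. Let $r_0=\frac12\mathbf 1\{a=\text{stay}\}$, and let each $\xi_s$ be uniform on $[0,1/\phi]$. Let $c$ be the indicator of half of the states. Set $\varepsilon=8/(S\phi\Delta)\le1/\Delta$. The diameter is at most $2\Delta$.

Let $u$ and $u'$ have the largest and second largest noise. The event $\xi_u-\xi_{u'}\le1/(S\phi)$ has probability $1-(1-1/S)^S\ge1-1/e$. Independently, $u$ and $u'$ have different costs with probability at least $\frac12$. Both events hold with probability at least $0.3$, and we assume that they do.

Staying is the only optimal action at $u$. Staying forever at $u'$ has discounted value at least $\bar V(u)-\Delta/8$. A policy that always jumps at $u'$ spends expected discounted time at least $1/(\varepsilon+1/\Delta)\ge\Delta/2$ there. Each such step earns at least $\frac12$ less than the largest reward, so its value is at most $\bar V(u)-\Delta/4$.

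Hence the optimal policy stays at both states. Their cost biases differ by $1/\varepsilon=S\phi\Delta/8$. ∎

### C.5 Proof of Lemma 4

If another action is optimal at $s$, the value function at $\xi$ also solves the Bellman optimality equation at $\xi^j$. By uniqueness of the solution, the gap is $\theta_j-\xi_j$.

If $\xi_j\le\theta_j$, the value function at $\xi^j$ also solves the equation at $\xi$, and the gap is again $\theta_j-\xi_j$. If $\xi_j>\theta_j$, the first observation shows that $a$ is the only optimal action, so its gap is zero. ∎

### C.6 Proof of Lemma 5

Since $H_k(\pi)>0$, we have $k<S$. By monotone convergence, we can choose $\gamma<1$ such that every set $W$ of $k$ states has
$$\max_s\sum_vG_W(s,v)>L.$$
Let $W$ maximize $w$ among sets of size $k$, and let $U$ maximize $w$ among sets of size $k+1$. By (5), some $v$ satisfies $w(W\cup\{v\})/w(W)>L/S$. Hence $w(U)/w(W)>L/S$.

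For $u\in U$, put $U'=U\setminus\{u\}$. Run the chain from $u$ until it enters $U'$ or is killed. Then
$$N_u=G_{U'}(u,u)=\frac{w(U)}{w(U')}\ge\frac{w(U)}{w(W)}>\frac LS.$$
For every $v\notin U'$, the maximality of $U$ gives
$$G_{U'}(u,v)\le\frac{w(U'\cup\{v\})}{w(U')}\le N_u.$$
Summing over $v$ bounds the expected length by $SN_u$. ∎

### C.7 Proof of Lemma 6

Apply to each coordinate its distribution function, which is nondecreasing and $\phi$-Lipschitz. The random vector becomes uniform on $[0,1]^{k+1}$. The closure $Y$ of the image of $X$ satisfies the hypothesis with $b=\phi\beta$ in place of $\beta$.

Use the first $k$ coordinates and the sum of all coordinates as variables. This change has Jacobian 1. Fix the sum, and fix one point in the corresponding slice of $Y$. Every other point of the slice differs from it by a vector $z$ with $\sum_iz_i=0$, and with $z\le b\mathbf 1$ or $-z\le b\mathbf 1$.

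In the first $k$ coordinates, each alternative describes a simplex of volume $((k+1)b)^k/k!\le(eb)^k$. The sum ranges over an interval of length $k+1$, so $Y$ has volume at most $2(k+1)(eb)^k$. ∎
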